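# On the solvability of quasimonotone regularized nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for regularized equilibrium problems on uniformly prox-regular sets assume both monotonicity and the existence of a solution. We ask how much of the second assumption follows from the first. We prove that a continuous, nowhere zero, quasimonotone field on any compact subset of $\mathbb R^d$, $d\ge2$, is homotopic through nowhere zero fields to some field $u\mapsto u-a$. For $d\ge3$ we prove a converse: up to a positive factor and an arbitrarily small uniform error, every field with this homotopy property is the pull-back of a strongly monotone operator by a diffeomorphism of $\mathbb R^d$. For $d\ge3$, this determines which compact uniformly prox-regular sets gain stationary points from quasimonotonicity in every system of coordinates. The answer is given by the Euler characteristics of the cavities of the set.

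**2020 Mathematics Subject Classification:** 47H05; 47J20; 49J40; 55M25; 57R25

**Keywords:** regularized nonconvex equilibrium problems, prox-regularity, quasimonotone operators, degree, convex integration

## 1. Introduction

A continuous variational inequality on a compact convex set always has a solution [10]. On convex sets, continuity can be weakened considerably when the operator is quasimonotone, see, for example, [2]. Without convexity, even strong monotonicity does not give a solution. The identity plus a rotation through a right angle is nowhere normal to the unit circle.

On nonconvex sets, existence is usually obtained from topology, see [3, 4, 18], and [6] for a recent use. On a compact uniformly prox-regular set with nonzero Euler characteristic, every continuous field has a stationary point. Results of this kind make no use of monotonicity.

Noor [15] introduced multivalued regularized equilibrium problems on uniformly prox-regular sets, and they were reformulated in [1]. The convergence theorems of [1] impose monotonicity only on pairs of points of the feasible set, and they assume separately that a solution exists. This suggests a question that we have not seen in the literature: *on which nonconvex sets does monotonicity produce a solution that continuity alone does not?*

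We answer this question, up to a change of variables, for compact uniformly prox-regular sets $K\subset\mathbb R^d$ with $d\ge3$. A *cavity* of $K$ is a bounded component of $\mathbb R^d\setminus K_0$, where $K_0$ is a component of $K$. We say that $K$ satisfies the *cavity condition* if there is a point $a\notin K$ such that every cavity $D$ has Euler characteristic

$$\chi(D)=\begin{cases}(-1)^d,& a\in D,\\ 0,& a\notin D.\end{cases}\tag{1.1}$$

If this condition fails, every lower semicontinuous, compact-valued, quasimonotone operator on $K$ has a stationary point. This part also holds for $d=2$. If the condition holds, $d\ge3$, and some continuous field on $K$ has no stationary point, then some smooth strongly monotone operator has none on the image of $K$ under a diffeomorphism of $\mathbb R^d$ (Theorem 3).

The proof rests on two results about arbitrary compact sets. Theorem 1 is a homotopy substitute for the Debrunner–Flor theorem [5], which fails for quasimonotone operators on nonconvex sets. Theorem 2 is its converse for $d\ge3$. It is proved by Gromov's method of convex integration [9], in the spirit of the compression theorem [17].

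We then apply Theorem 3 to the problem of [1], for normalized bifunctions that are convex and differentiable in the second variable. We also show that the change of variables cannot be omitted, because on a fixed set the shape alone can force a solution.

## 2. Notations and preliminaries

In what follows, $H=\mathbb R^d$ with $d\ge2$, the set $K\subset H$ is nonempty and compact, and $C(H)$ is the family of nonempty compact subsets of $H$. We write $d_K$ for the distance function and $P_K$ for the nearest point map. A *field* is a continuous map into $H$, and *smooth* means $C^\infty$. A *copy* of $K$ is its image under a smooth diffeomorphism of $H$.

**Definition 1.** The proximal normal cone $N_K(u)$ consists of the vectors $\xi$ such that $u\in P_K(u+t\xi)$ for some $t>0$. For $0<r<\infty$, the set $K$ is *uniformly $r$-prox-regular* if

$$\langle\xi,v-u\rangle\le\frac{\|\xi\|}{2r}\|v-u\|^2,\qquad\forall u,v\in K,\ \xi\in N_K(u).\tag{2.1}$$

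**Lemma 1** ([7, Theorems 4.8 and 4.19], [16]). *Let $K$ be uniformly $r$-prox-regular.*

(a) *$P_K$ is single-valued and continuous on $\{d_K<r\}$, and $P_K(u+\xi)=u$ if $\xi\in N_K(u)$ and $\|\xi\|<r$. On $\{0<d_K<r\}$, the function $d_K$ is $C^1$ with gradient $(x-P_Kx)/d_K(x)$.*

(b) *The graph of $N_K$ is closed. The cone $N_K(u)$ is the polar of the cone $\operatorname{Tan}_K(u)$ of all limits of $t_j(v_j-u)$, where $t_j>0$ and $K\ni v_j\to u$.*

(c) *Every copy $\varphi(K)$ is uniformly prox-regular, and $D\varphi(u)^*N_{\varphi(K)}(\varphi(u))=N_K(u)$.*

Projecting segments onto $K$ shows that distinct components of such a set are at least $2r$ apart. Hence there are finitely many components, and each is uniformly $r$-prox-regular.

**Definition 2.** A point $u\in K$ is *stationary* for $T:K\to C(H)$ if $-\xi\in N_K(u)$ for some $\xi\in T(u)$. The operator $T$ is *quasimonotone* if

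$$\langle\xi,v-u\rangle>0\ \Longrightarrow\ \langle\eta,u-v\rangle\le0,\qquad\forall u,v\in K,\ \xi\in T(u),\ \eta\in T(v).$$

A map $T:H\to H$ is *strongly monotone* if $\langle Tu-Tv,u-v\rangle\ge c\|u-v\|^2$ for some $c>0$ and all $u,v$.

Monotone and pseudomonotone operators are quasimonotone.

If a uniformly prox-regular set $K$ has a component with $\chi\ne0$, then every field $A$ on $K$ has a stationary point. Indeed, for small $t>0$ the map $u\mapsto P_K(u-tA(u))$ is homotopic to the identity on that component, so Lefschetz's theorem gives a fixed point.

A *domain* is a compact $d$-dimensional $C^1$ submanifold of $H$ with boundary, not necessarily connected. A *hypersurface* is a compact connected $C^1$ hypersurface $\Sigma\subset H$ without boundary. We write $I(\Sigma)$ for the bounded component of its complement, and orient $\Sigma$ as the boundary of $I(\Sigma)$. For a nowhere zero field $A$, we write $\deg(A,\Sigma)$ for the degree of $A/\|A\|:\Sigma\to S^{d-1}$.

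**Lemma 2** (Hopf; see [11, Chapter 5], [14]).

(a) *The degree of $x\mapsto x-a$ on $\Sigma$ is $1$ if $a\in I(\Sigma)$, and $0$ if $a\notin\overline{I(\Sigma)}$. The outward normal of $I(\Sigma)$ has degree $\chi(\overline{I(\Sigma)})$. Moreover, $\deg(-A,\Sigma)=(-1)^d\deg(A,\Sigma)$.*

(b) *Let $V$ be a connected domain with outer boundary $\Sigma_0$ and inner boundary components $\Sigma_1,\dots,\Sigma_m$. A nowhere zero field $A$ on $\partial V$ has a nowhere zero extension to $V$ if and only if $\deg(A,\Sigma_0)=\sum_{i\ge1}\deg(A,\Sigma_i)$.*

**Definition 3.** A nowhere zero field on $K$ is *centered at* $a\notin K$ if it is homotopic to $u\mapsto u-a$ through nowhere zero fields on $K$. It is *centered* if this holds for some $a\notin K$.

**Lemma 3.** *A nowhere zero field $A$ on a domain $W$ is centered at $a\notin W$ if and only if $A$ and $x-a$ have the same degree on every component of $\partial W$.*

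*Proof.* Necessity is clear. For sufficiency, take closed balls $B_0\subset B_1$ about $a$, with $B_0\cap W=\emptyset$ and $W\subset\operatorname{int}B_1$. Put $A(x)=x-a$ on $B_0\cup\partial B_1$.

Let $V$ be a component of the closure of $B_1\setminus(W\cup B_0)$. The field $x-a$ has no zero in $V$, and it has the same degrees as $A$ on $\partial V$. By Lemma 2(b), $A$ extends to $V$ without zeros. Thus $A$ extends to a nowhere zero field on $B_1\setminus\{a\}$. For small $t_0>0$, the fields $A(a+t(x-a))$, $t_0\le t\le1$, join $t_0(x-a)$ to $A$ on $W$. $\square$

## 3. Solvability of quasimonotone regularized nonconvex equilibrium problems

Let $K$ be uniformly $r$-prox-regular, let $\gamma=\frac1{2r}$, and let $T:K\to C(H)$ and $F:H\times H\to\mathbb R$ be given. We study the problem of finding $u\in K$ and $\xi\in T(u)$ such that

$$F(\xi,v)+\gamma\|v-u\|^2\ge0,\qquad\forall v\in K.\tag{3.1}$$

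This is problem (3.19) of [1] with $g$ equal to the identity. The case of a homeomorphism $g$ reduces to it on replacing $T$ by $T\circ g^{-1}$. We use the following hypothesis.

**(H)** $T$ is lower semicontinuous. Each $F(\xi,\cdot)$ is convex and differentiable, and $\nabla_2F$ is continuous. For $u\in K$ and $\xi\in T(u)$, we have $F(\xi,u)=0$ and $\|\nabla_2F(\xi,u)\|\le1$.

The $M$-Lipschitz operators of [1] are lower semicontinuous. The bound $1$ matches the constant $\gamma$ to (2.1).

We call $F$ *quasimonotone with respect to $T$* if $F(\xi,v)>0$ implies $F(\eta,u)\le0$ whenever $\xi\in T(u)$ and $\eta\in T(v)$. Every condition in [1, Definitions 7 and 8] implies this one.

Under (H), the operator $\widetilde T(u)=\{\nabla_2F(\xi,u):\xi\in T(u)\}$ is lower semicontinuous and compact-valued, and

$$\langle\nabla_2F(\xi,u),v-u\rangle\le F(\xi,v),\qquad \xi\in T(u).\tag{3.2}$$

Hence $\widetilde T$ is quasimonotone when $F$ is. By (2.1) and (3.2), every stationary point of $\widetilde T$ solves (3.1). The converse follows by differentiating (3.1) along $\operatorname{Tan}_K(u)$ and using Lemma 1(b). It therefore suffices to study stationary points.

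We first reduce to single-valued operators. The values of $T$ need not be convex. The argument is related to Kenderov's result that lower semicontinuity makes monotone operators single-valued [12].

**Lemma 4.** *Let $K$ be uniformly prox-regular. If a lower semicontinuous quasimonotone $T:K\to C(H)$ has no stationary point, then some quasimonotone field on $K$ has none.*

*Proof.* The map $\operatorname{conv}T$ is lower semicontinuous with compact convex values, so it has a continuous selection $A$ by Michael's theorem [13]. If $\langle A(u),v-u\rangle>0$, then $\langle\xi,v-u\rangle>0$ for some $\xi\in T(u)$. Hence $\langle\eta,u-v\rangle\le0$ for all $\eta\in\operatorname{conv}T(v)$, and $A$ is quasimonotone.

Fix $u\in K$ and write $A(u)=\sum\lambda_i\xi_i$ with $\lambda_i>0$ and $\xi_i\in T(u)$. Since $-\xi_1\notin N_K(u)$, there is $h=\lim t_j(v_j-u)\in\operatorname{Tan}_K(u)$ with $\langle\xi_1,h\rangle<0$. Choose $\eta_j\in T(v_j)$ tending to $\xi_1$. For large $j$ we have $\langle\eta_j,u-v_j\rangle>0$, and so $\langle\xi_i,v_j-u\rangle\le0$ for every $i$. Therefore $\langle A(u),h\rangle\le\lambda_1\langle\xi_1,h\rangle<0$, and $u$ is not stationary for $A$. $\square$

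For a monotone field $A$ on $K$, the Debrunner–Flor theorem [5] gives a point $a$ with $\langle A(u),u-a\rangle\ge0$ on $K$. If $a\notin K$ and $A$ has no zero, the linear homotopy shows that $A$ is centered. For quasimonotone fields there may be no such point.

**Example 1.** In $\mathbb R^2=\mathbb C$, let $u_j=e^{2\pi ij/3}$ and $A(u_j)=e^{i\vartheta}u_j$ for $j\in\mathbb Z/3$, where $\pi/2<\vartheta<2\pi/3$. Then

$$\langle A(u_j),u_{j-1}-u_j\rangle=\cos(\vartheta+2\pi/3)-\cos\vartheta<0.$$

Hence $A$ is quasimonotone, and it stays so when extended as a constant to a small disc about each $u_j$. However, $\sum_j\langle A(u_j),u_j-a\rangle=3\cos\vartheta<0$ for every $a$.

The homotopy nevertheless survives, under a hypothesis much weaker than quasimonotonicity. Distinct points $u,v$ are said to *face each other* if $A(u)$ is a positive multiple of $v-u$ and $A(v)$ is a positive multiple of $u-v$.

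**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact, $d\ge2$, and let $A$ be a nowhere zero field on $K$ for which no two points face each other. Then $A$ is centered. In particular, every nowhere zero quasimonotone field on $K$ is centered.*

*Proof.* Extend $A$ continuously to $H$, and put $\tau=A/\|A\|$ near $K$. Some neighborhood of $K$ contains no facing pair. Otherwise, facing pairs would converge to points $u,v\in K$ with $\tau(u)=-\tau(v)$. These points would be distinct, and hence would face each other. Choose a smooth domain $W\supset K$ on which $A$ has no zero and no facing pair.

Let $\Sigma,\Sigma'\subset W$ be disjoint hypersurfaces, and let $\delta,\delta'$ be the degrees of $A$ on them. Put $\iota=1$ if $\Sigma'\subset I(\Sigma)$, and $\iota=0$ otherwise. Define $\iota'$ in the same way with the roles exchanged. We claim that

$$\delta\delta'=\delta\iota'+\iota\delta'.\tag{3.3}$$

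Consider the following maps from $\Sigma\times\Sigma'$ to $S^{d-1}$:

$$p(x,y)=\tau(x),\qquad p'(x,y)=\tau(y),\qquad q(x,y)=\frac{x-y}{\|x-y\|},\qquad q'=-q.$$

Since no two points face each other, the open sets $O=\{p\ne-q\}$ and $O'=\{p'\ne-q'\}$ cover $\Sigma\times\Sigma'$. The maps $p,q$ are homotopic on $O$, and $p',q'$ are homotopic on $O'$.

Let $\omega,\mu,\mu'$ be the orientation classes of $S^{d-1},\Sigma,\Sigma'$ in real cohomology. Two classes that vanish on the respective members of a two-set open cover have zero product, as in the Lusternik–Schnirelmann argument. Thus

$$(p^*\omega-q^*\omega)\smile(p'^*\omega-q'^*\omega)=0.\tag{3.4}$$

Here $p^*\omega=\delta\,\mu\times1$ and $p'^*\omega=\delta'\,1\times\mu'$. The map $q'$ has degree $\iota'$ on $\{x\}\times\Sigma'$, and $q$ has degree $\iota$ on $\Sigma\times\{y\}$. By the Künneth formula,

$$p^*\omega\smile q'^*\omega=\delta\iota'\,\mu\times\mu',\qquad q^*\omega\smile p'^*\omega=\iota\delta'\,\mu\times\mu'.$$

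Finally, $q^*\omega\smile q'^*\omega=\pm q^*(\omega\smile\omega)=0$. Expanding (3.4) now gives (3.3).

Apply (3.3) to a component of $\partial W$ and a nearby parallel hypersurface in $W$. Their degrees agree and exactly one encloses the other, so $\delta^2=\delta$. Hence all degrees on $\partial W$ are $0$ or $1$.

Let $\mathcal S$ be the family of components of $\partial W$ of degree $1$. By (3.3), any two members of $\mathcal S$ are nested, and any component enclosing a member of $\mathcal S$ belongs to $\mathcal S$.

If $\mathcal S$ is empty, choose $a$ far from $W$. Otherwise, let $\Sigma_0$ be its innermost member. All components of $\partial W$ inside $\Sigma_0$ have degree $0$. By Lemma 2(b), $\Sigma_0$ is therefore not the outer boundary of a component of $W$. So we may choose $a\notin W$ just inside $\Sigma_0$.

In both cases, the components of $\partial W$ enclosing $a$ are exactly the members of $\mathcal S$. By Lemma 3, $A$ is centered at $a$ on $W$, and hence on $K$. $\square$

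We turn to the converse. Put $\Omega=H\setminus\{0\}$, and let $\mathcal D$ be the group of smooth diffeomorphisms of $H$ that equal the identity outside a compact subset of $\Omega$. For a field $X$, define $\Psi_*X$ by $(\Psi_*X)(\Psi(x))=D\Psi(x)X(x)$. The next lemma is the basic step of convex integration [9]. The formula in its proof is Theillière's corrugation [19].

**Lemma 5.** *Let $X$ be a smooth field on $\Omega$, let $S\subset\Omega$ be compact, and let $e$ be a unit vector. Let $w:\Omega\times\mathbb R\to H$ be smooth, $2\pi$-periodic with mean zero in its second variable, and zero for $x\notin S$. Suppose that $\langle e,X(x)+w(x,s)\rangle>0$ on $S\times\mathbb R$.*

*Then for every $\delta>0$ there is $\Psi\in\mathcal D$, equal to the identity outside $S$, such that for each $x\in S$ there is $s$ with*

$$\|\Psi_*X(x)-X(x)-w(x,s)\|<\delta.$$

*Proof.* Averaging over $s$ gives $\langle e,X\rangle>0$ on $S$. Hence $\Gamma(x,s)=\langle e,X(x)\rangle^{-1}\int_0^sw(x,t)\,dt$, extended by zero outside $S$, is smooth and periodic in $s$. Put

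$$\Psi(x)=x+N^{-1}\Gamma(x,N\langle e,x\rangle).$$

With $s=N\langle e,x\rangle$, we have, uniformly on $S$,

$$D\Psi(x)h=h+\frac{\langle e,h\rangle}{\langle e,X(x)\rangle}\,w(x,s)+O(N^{-1})\|h\|.$$

Thus $\det D\Psi=\langle e,X+w\rangle/\langle e,X\rangle+O(N^{-1})$, which is positive for large $N$. A proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism, so $\Psi\in\mathcal D$ and $\Psi(S)=S$. Since $\Psi(x)-x=O(N^{-1})$,

$$(\Psi_*X)(\Psi(x))=X(\Psi(x))+w(\Psi(x),s)+O(N^{-1}).\qquad\square$$

The following proposition is the only place where a third dimension is needed.

**Proposition 1.** *Let $d\ge3$ and $0<\varepsilon\le1$. Let $n$ and $X$ be smooth fields on $\Omega$ with $\|n\|=1$ and $\langle n,X\rangle>-\frac12\|X\|$. Suppose that $\langle n,X\rangle>0$ outside a compact subset of $\Omega$. Then there is $\Psi\in\mathcal D$ such that $\langle n,\Psi_*X\rangle>-\varepsilon\|\Psi_*X\|$ on $\Omega$.*

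*Proof.* Let $\Pi_x$ be the orthogonal projection onto $n(x)^\perp$, and put

$$G(x,v)=\langle n(x),v\rangle+\varepsilon\|\Pi_xv\|.$$

It suffices to achieve $G(x,\Psi_*X(x))>0$ everywhere.

The set $Z=\{x:G(x,X(x))\le0\}$ is compact, and we may assume it is nonempty. On $Z$ we have $-\frac12\|X\|<\langle n,X\rangle\le0$. Hence $\Pi X\ne0$ on a compact neighborhood $U\subset\Omega$ of $Z$. Put $e=\Pi X/\|\Pi X\|$ there, and choose $\kappa,M_0>0$ with $\langle e,X\rangle>\kappa$ and $\|X\|<M_0$ on $U$. Set

$$m=2^d,\qquad M_j=(1+12/\varepsilon)^jM_0.$$

Take a grid of closed cubes of side $\sigma$, and keep the cubes $Q$ that meet $Z$. Let $Q^*$ be the concentric closed cube of side $3\sigma/2$. Choose $\sigma$ so small that $Q^*\subset U$ and $\|e-e_Q\|<\kappa/M_m$ on $Q^*$, where $e_Q$ is the value of $e$ at the center.

Divide these cubes into $m$ families according to the parities of their grid coordinates. Within a family, the cubes $Q^*$ are disjoint. Let $Z_j$ be the union of the cubes $Q$ in the first $j$ families, and put $E=\overline{U\setminus Z_m}$. Since $Z\subset\operatorname{int}Z_m$, the set $E$ misses $Z$.

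We construct fields $X_j=(\Psi_j)_*X$, with $\Psi_j\in\mathcal D$ equal to the identity outside $U$, such that

$$\|X_j\|<M_j\ \text{ and }\ \langle e,X_j\rangle>\kappa\ \text{ on }U,\qquad G(x,X_j(x))>0\ \text{ on }E\cup Z_j.\tag{3.5}$$

Start with $X_0=X$. Suppose that $X_j$ is given, and let $Q$ belong to family $j+1$. Put $\Lambda=4M_j/\varepsilon$. Choose a smooth function $\theta$ supported in $\operatorname{int}Q^*$, with $0\le\theta\le\Lambda$ and $\theta=\Lambda$ on $Q$. Since $d\ge3$ and $Q^*$ is contractible, there is a smooth unit field $z$ on $Q^*$ orthogonal to both $n$ and $e$. Define

$$\ell(x,s)=\|\Pi_xX_j(x)+\theta(x)\sin s\;z(x)\|,$$

and let $\bar\ell(x)$ be its mean over $s$. The function $\ell$ is smooth, because $\ell\ge\langle e,X_j\rangle>\kappa$. Put

$$w(x,s)=\theta(x)\sin s\;z(x)+\varepsilon\big(\bar\ell(x)-\ell(x,s)\big)\,n(x).$$

Then $w$ has mean zero, vanishes where $\theta=0$, is orthogonal to $e$, and satisfies $\|w\|\le3\Lambda$. Hence, on $Q^*$,

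$$\|X_j+w\|<M_{j+1},\qquad\langle e,X_j+w\rangle>\kappa,\qquad G(x,X_j+w)=\langle n,X_j\rangle+\varepsilon\bar\ell.$$

Pairing $s$ with $-s$ and using the triangle inequality gives $\bar\ell\ge\|\Pi X_j\|$ and $\bar\ell\ge2\theta/\pi\ge\theta/2$. The first bound yields $G(x,X_j+w)\ge G(x,X_j)$ on $Q^*$. The second yields $G(x,X_j+w)>-M_j+2M_j>0$ on $Q$.

Thus, for every $s$, the field $X_j+w(\cdot,s)$ satisfies on $Q^*$ the inequalities (3.5) with index $j+1$. These are strict inequalities on compact sets, so they survive a small uniform error. Moreover,

$$\langle e_Q,X_j+w\rangle>\kappa-\kappa M_{j+1}/M_m\ge0.$$

Apply Lemma 5, with $S=Q^*$, the vector $e_Q$ and a small $\delta$, to each cube of the family. This gives $X_{j+1}$.

Finally, $E\cup Z_m=U$, and $X_m=X$ outside $U$. Hence $G(x,X_m(x))>0$ on $\Omega$. $\square$

By Lemma 1(c), a change of variables $\varphi$ turns the stationarity problem for $T$ on $\varphi(K)$ into the problem for $D\varphi^*\,T\circ\varphi$ on $K$. We can now describe, up to a small error, all direction fields that arise in this way from strongly monotone operators.

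**Theorem 2.** *Let $K\subset\mathbb R^d$ be compact, $d\ge3$, and let $A$ be a nowhere zero field on $K$. Then $A$ is centered if and only if, for every $\varepsilon>0$, there are a smooth diffeomorphism $\varphi$ of $H$, a smooth strongly monotone $T:H\to H$, and a continuous function $\lambda>0$ on $K$ such that*

$$\Big\|\lambda(u)\,D\varphi(u)^*\,T(\varphi(u))-\frac{A(u)}{\|A(u)\|}\Big\|<\varepsilon,\qquad\forall u\in K.\tag{3.6}$$

*Proof.* Suppose that (3.6) holds with $\varepsilon=1$. Then $T$ has no zero on $\varphi(K)$. By Theorem 1, it is centered there at some point $\varphi(a)$, where $a\notin K$. Hence $A$ is homotopic to $D\varphi(u)^*(\varphi(u)-\varphi(a))$. Put

$$\varphi_t(u)=t^{-1}\big(\varphi(a+t(u-a))-\varphi(a)\big).$$

As $t$ decreases from $1$ to $0$, the nowhere zero fields $D\varphi_t(u)^*\varphi_t(u)$ join this field to $D\varphi(a)^*D\varphi(a)(u-a)$. The latter is linearly homotopic to $u-a$, so $A$ is centered.

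Conversely, let $A$ be centered at $a$. We may assume that $a=0$, $\|A\|=1$ and $\varepsilon\le\frac14$. We prove (3.6) with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: making the field point away from the origin.* Extend the homotopy from $x/\|x\|$ to $A$ to a neighborhood of $K$ in $\Omega$, keeping its initial value $x/\|x\|$. Replace its parameter $t$ by $t\psi(x)$, where $\psi$ is a cutoff equal to $1$ on $K$. After subdividing $[0,1]$ and smoothing, we obtain smooth unit fields $n_0=x/\|x\|,n_1,\dots,n_p$ on $\Omega$. They all equal $n_0$ outside a compact subset of $\Omega$, and

$$\|n_{i+1}-n_i\|<\tfrac14\ \text{ on }\Omega,\qquad\|n_p-A\|<\varepsilon\ \text{ on }K.$$

Start with the radial field $X^0(x)=x$. If $\langle n_i,X^i\rangle>-\varepsilon\|X^i\|$, then $\langle n_{i+1},X^i\rangle>-\frac12\|X^i\|$. Proposition 1 then gives a push-forward $X^{i+1}$ of $X^i$ with $\langle n_{i+1},X^{i+1}\rangle>-\varepsilon\|X^{i+1}\|$. After $p$ steps we have $X=\Psi_*X^0$, with $\Psi\in\mathcal D$, such that the field

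$$A_1=n_p+\varepsilon X/\|X\|$$

satisfies $\langle A_1,X\rangle>0$ on $\Omega$ and $\|A_1-A\|<2\varepsilon$ on $K$.

Put $B(x)=D\Psi(x)^*A_1(\Psi(x))$ and $K_1=\Psi^{-1}(K)$. Then $\langle B(x),x\rangle>0$ on $\Omega$. With $\beta(x)=\|x\|^2/\langle B(x),x\rangle$, the vector $\beta(x)B(x)-x$ is orthogonal to $x$. Multiplying it by a cutoff gives a smooth field $b$, compactly supported in $\Omega$, such that

$$\langle b(x),x\rangle=0\ \text{ on }H,\qquad x+b(x)=\beta(x)B(x)\ \text{ on }K_1.$$

*Step 2: making the field monotone.* We compress the support of $b$ towards the unit sphere. The idea is analogous to convexifying a function by a rapidly increasing reparametrization [8]. For an integer $k\ge2$, let $R_k(y)=\|y\|^{k-1}y$ and

$$T_0(y)=\tfrac1k\,DR_k(y)^*\big(R_ky+b(R_ky)\big)=\|y\|^{2k-2}y+\tfrac1k\|y\|^{k-1}b(R_ky).$$

This map is smooth on $H$. Where $R_ky\notin\operatorname{supp}b$, it is locally the gradient of the convex function $\|y\|^{2k}/(2k)$.

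Choose $L$ with $\operatorname{supp}b\subset\{L^{-1}\le\|x\|\le L\}$. If $R_ky\in\operatorname{supp}b$, then $L^{-2}\le\|y\|^j\le L^2$ for $0\le j\le2k$. Write $h_r=\langle h,y\rangle/\|y\|$ and $c=L^2(\sup\|b\|+\sup\|Db\|)$. Differentiation at such a point gives

$$\langle DT_0(y)h,h\rangle\ge L^{-2}\big(\|h\|^2+(2k-2)h_r^2\big)-c\|h\|\Big(|h_r|+\frac{\|h\|}k\Big).$$

The constants $L$ and $c$ do not depend on $k$, so for large $k$ the right side is nonnegative for all $h$. Fix such a $k$. Then $T_0$ is monotone on $H$.

Choose a radial $R\in\mathcal D$ that agrees with $R_k$ near $R_k^{-1}(K_1)$, and put $\varphi=(\Psi\circ R)^{-1}$. By the chain rule,

$$D\varphi(u)^*T_0(\varphi(u))=k^{-1}\beta(\Psi^{-1}u)\,A_1(u),\qquad u\in K.$$

Take $\lambda(u)=k/\beta(\Psi^{-1}u)$ and $T(y)=T_0(y)+\eta y$, with $\eta>0$ small. $\square$

On a prox-regular set, a field without stationary points has its degrees prescribed by the set. This links the last two theorems to (1.1).

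**Proposition 2.** *Let $K$ be uniformly $r$-prox-regular, and let $A$ be a field on $K$ without stationary points. Then $A$ is centered at $a\notin K$ if and only if (1.1) holds for every cavity of $K$.*

*Proof.* The field $A$ has no zero, since $0\in N_K(u)$. Fix $0<\sigma<\min\{r,d_K(a)\}$. By Lemma 1(a), $W=\{d_K\le\sigma\}$ is a domain that deformation retracts onto $K$. Its outward normal is

$$\nu(x)=(x-P_Kx)/\sigma\in N_K(P_Kx).$$

Thus $A$ is centered at $a$ on $K$ exactly when $A\circ P_K$ is centered at $a$ on $W$. Since $A$ has no stationary point, the segment from $A(P_Kx)$ to $\nu(x)$ misses $0$ for $x\in\partial W$. Hence $A\circ P_K$ and $\nu$ have the same degrees.

The components of $W$ are the sets $W_0=\{d_{K_0}\le\sigma\}$, where $K_0$ is a component of $K$. Pushing along normal rays is a deformation retraction of $H\setminus K_0$ onto $\{d_{K_0}\ge\sigma\}$. So the bounded components $D$ of $H\setminus K_0$ correspond bijectively to the inner boundary components $\Sigma$ of $W_0$. Under this correspondence, $\chi(D)=\chi(\overline{I(\Sigma)})$, and $a\in D$ exactly when $a\in I(\Sigma)$.

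On such a $\Sigma$, the outward normal of $I(\Sigma)$ is $-\nu$. Lemma 2(a) gives

$$\deg(A\circ P_K,\Sigma)=(-1)^d\chi(D).$$

Therefore (1.1) says that $A\circ P_K$ and $x-a$ have equal degrees on all inner boundary components. By Lemma 2(b), their degrees then agree on the outer ones too. Lemma 3 completes the proof. $\square$

We are now in a position to prove the main result.

**Theorem 3.** *Let $K\subset\mathbb R^d$ be compact and uniformly prox-regular. Consider the following statements.*

(a) *Either $K$ violates the cavity condition, or every field on $K$ has a stationary point.*

(b) *On every copy of $K$, every lower semicontinuous, compact-valued, quasimonotone operator has a stationary point.*

(c) *On every copy of $K$, every smooth strongly monotone $T:H\to H$ has a stationary point.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) *for $d\ge2$. For $d\ge3$, the three statements are equivalent.*

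*Proof.* By Lemma 1(c) and the topological nature of (1.1), statement (a) holds either for all copies of $K$ or for none.

Suppose that (b) fails on some copy. Lemma 4 gives a quasimonotone field without stationary points on that copy. This field has no zero, so it is centered by Theorem 1. By Proposition 2, the cavity condition holds. Hence (a) fails. The implication (b) $\Rightarrow$ (c) is immediate.

Now let $d\ge3$, and suppose that (a) fails. Then some field $A$ on $K$ has no stationary point, and it is centered by Proposition 2. Since $K$ is compact and the graph of $N_K$ is closed, there is $\varepsilon>0$ such that

$$\operatorname{dist}\big(-A(u)/\|A(u)\|,\,N_K(u)\big)\ge\varepsilon,\qquad\forall u\in K.$$

Take $\varphi$ and $T$ from Theorem 2 for this $\varepsilon$. Then $-D\varphi(u)^*T(\varphi(u))\notin N_K(u)$ for all $u\in K$. By Lemma 1(c), $T$ has no stationary point on $\varphi(K)$. $\square$

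**Corollary 1.** *Let $K$ be compact and uniformly $r$-prox-regular. If $K$ satisfies* (a), *then problem (3.1) has a solution whenever* (H) *holds and $F$ is quasimonotone with respect to $T$.*

*If $d\ge3$ and* (a) *fails, then some copy of $K$ carries data satisfying* (H) *for which (3.1) has no solution, whatever the value of $\gamma$. One can take $T$ smooth and single-valued, with $F(Tu,v)+F(Tv,u)\le-c\|u-v\|^2$ for some $c>0$.*

*Proof.* For the first part, apply Theorem 3 to $\widetilde T$. For the second, take a copy and an operator $T$ for which (c) fails, and scale $T$ so that $\|T\|\le1$ on that copy. A continuous strongly monotone map of $H$ is bijective, so we may put $F(\xi,v)=\langle\xi,v-T^{-1}\xi\rangle$. Any solution of (3.1) would be stationary for $T$. $\square$

For solid bodies in three-dimensional space, the criterion can be read off from the boundary.

**Corollary 2.** *Let $K\subset\mathbb R^3$ be a connected smooth domain. Statements* (b) *and* (c) *fail in exactly two cases:*

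1. *All components of $\partial K$ are tori.*
2. *The outer boundary is a sphere, one inner boundary component has genus two, and all the others are tori.*

*Proof.* Let $g_0$ be the genus of the outer boundary, and $g_1,\dots,g_m$ the genera of the inner components. The region enclosed by a surface of genus $g$ has Euler characteristic $1-g$.

A field without stationary points is nowhere zero, and on $\partial K$ it is homotopic to the outward normal of $K$. Conversely, a nowhere zero extension of that normal has no stationary point. By Lemma 2, such a field exists exactly when

$$1-g_0=\sum_{i\ge1}(g_i-1).$$

The cavity condition says that $g_i=1$ for all $i\ge1$, apart from at most one index with $g_i=2$. Combining these two conditions gives the two cases. $\square$

**Example 2.** Remove a small open ball from the interior of a standard solid handlebody of genus two. Every quasimonotone field on any copy of this body has a stationary point, although its Euler characteristic is zero.

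Inversion about the center of the removed ball turns the body into a ball with a cavity of genus two. On a suitable copy of this second body, a strongly monotone operator has no stationary point. The two bodies are diffeomorphic as manifolds, so no intrinsic invariant decides (b).

**Example 3.** Let $K$ be the boundary of a thin tubular neighborhood of a round $2$-sphere in $\mathbb R^4$. Then $K\cong S^2\times S^1$ carries a nowhere zero tangent field. Its cavity has Euler characteristic $2$, so every quasimonotone field on $K$ is normal to $K$ somewhere.

The passage to copies in Theorem 3 is necessary. On a solid torus of revolution about the axis $\mathbb Re_3$, the operator $T(u)=e_3\times u+\eta u$ has no stationary point for small $\eta>0$. The next result shows that another solid torus behaves differently.

**Proposition 3.** *Every smooth domain $K\subset\mathbb R^d$, $d\ge2$, has a copy on which every lower semicontinuous, compact-valued, quasimonotone operator has a stationary point.*

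*Proof.* Fix a unit vector $e$. Let $B_\pm$ be the closed unit balls about $\pm2e$, and consider the hemispheres

$$S_\pm=\{\pm2e+\nu:\|\nu\|=1,\ \pm\langle\nu,e\rangle\le0\}.$$

Using two boundary charts, choose disjoint orientation-preserving smooth embeddings of $B_\pm$ into $K$ that send $S_\pm$ into $\partial K$. By the disc theorem [11, Chapter 8, §3], they extend to a single diffeomorphism of $H$. Hence some copy $K'$ contains $B_\pm$ and has $S_\pm\subset\partial K'$. Along $S_\pm$, the outward normals of $K'$ and $B_\pm$ agree.

By Lemma 4, it suffices to rule out a quasimonotone field $A$ on $K'$ without stationary points. The Hartman–Stampacchia theorem [10] gives points $u_\pm$ that are stationary for $A$ on the balls $B_\pm$. Since $A$ has no zero,

$$u_\pm=\pm2e+\nu_\pm,\qquad A(u_\pm)=-\lambda_\pm\nu_\pm,\qquad\|\nu_\pm\|=1,\quad\lambda_\pm>0.$$

These points are not stationary on $K'$, so $\pm\langle\nu_\pm,e\rangle>0$. Then, for both signs,

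$$\langle A(u_\pm),u_\mp-u_\pm\rangle=\lambda_\pm\big(\pm4\langle\nu_\pm,e\rangle+1-\langle\nu_+,\nu_-\rangle\big)>0,$$

which contradicts quasimonotonicity. $\square$

We end with the stronger condition of [1, Definition 7], in which the monotonicity constant is tied to $r$. Under (H), this condition makes the assumption that a solution exists redundant.

**Proposition 4.** *Let $K$ be compact and uniformly $r$-prox-regular, and let* (H) *hold. Suppose that, for all $u,v\in K$, $\xi\in T(u)$ and $\eta\in T(v)$,*

$$F(\xi,v)+\gamma\|v-u\|^2\ge0\ \Longrightarrow\ F(\eta,u)+\gamma\|v-u\|^2\le0.\tag{3.7}$$

*Then (3.1) has a solution. The bound $1$ in* (H) *cannot be replaced by any larger number.*

*Proof.* Suppose that there is no solution. Let $u,v\in K$ satisfy $\|u-v\|\ge2r$, and take $\xi\in T(u)$ and $\eta\in T(v)$. By (3.2) and (H), the premise of (3.7) holds. Hence $q=\nabla_2F(\eta,v)$ satisfies

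$$\langle q,u-v\rangle+\gamma\|u-v\|^2\le0.$$

Since $\|q\|\le1$, this forces $\|u-v\|=2r$ and $q=(v-u)/(2r)$. The midpoint of $[u,v]$ is then $v-rq$. Its distance from $K$ is less than $r$, since otherwise $-q\in N_K(v)$ and $v$ would be a solution.

It follows that every segment with endpoints in $K$ lies in $\{d_K<r\}$. Projecting the segments that issue from one fixed point contracts $K$. So $\chi(K)=1$, statement (a) of Theorem 3 holds, and Corollary 1 gives a solution. This is a contradiction.

For the last assertion, let $L>1$ and let $K$ be the sphere of radius $r$ about $0$. Put $T(u)=Lu/r$ and $F(\xi,v)=\langle\xi,v-r\xi/L\rangle$. Then $F(Tu,v)=-L\gamma\|v-u\|^2$ on $K$. The premise of (3.7) holds only for $u=v$, so (3.7) is satisfied and (3.1) has no solution. $\square$
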